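\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{stm}[thm]{Statement}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title[Rigidity and a sharp threshold for shrinking projections]{Rigidity and a sharp contraction threshold for a shrinking projection theorem in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Eslamian stated a shrinking projection theorem in uniformly convex and uniformly smooth Banach spaces for mappings with $\phi(Tx,p)\le\phi(x,p)$, the fixed point $p$ being the second argument of Alber's functional. We determine where this statement is true. On a closed convex set not contained in a line, it holds exactly when the squared norm is quadratic on that set. On the whole space, it holds for all problems with a given unique solution $p\ne0$ exactly when $p$ spans an $L^2$-summand. In $L^q[0,1]$, $1<q<\infty$, $q\ne2$, the stronger hypothesis $\phi(Tx,p)\le k\phi(x,p)$ restores the theorem if and only if $k\le\alpha_q^2$, where $\alpha_q$ is the symmetry coefficient of $|t|^q$. For $q=4$ this threshold is $7-4\sqrt3$. Above it, if $p\ne0$ almost everywhere and the mapping receives enough weight, the method fails for an open dense set of pairs of a continuous mapping and a starting point. For $k=1$ this happens with all admissible weights.
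\end{abstract}
\maketitle

\noindent{\bf Key words}: Shrinking projection method, equilibrium problem, relatively quasi-nonexpansive multivalued mapping, $L^2$-summand, generic divergence.\\
\noindent{\bf 2020 Mathematics Subject Classification}: 47H09, 47J25, 46C15.

\section{Introduction}

Throughout, $E$ is a real, uniformly convex and uniformly smooth Banach space of dimension at least two, $J:E\to E^*$ is its normalized duality mapping, and $C\subset E$ is nonempty, closed and convex. Alber's functional \cite{alber} is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,$$
and $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$. Let $N(C)$ be the family of nonempty subsets of $C$. For $T:C\to N(C)$ put $\Fix(T)=\{x:x\in Tx\}$. We call $T$ \emph{closed} if $x_n\to x$ and $\operatorname{dist}(x_n,Tx_n)\to0$ imply $x\in Tx$. The following notion is used in \cite{esl}, where it is attributed to Eslamian and Abkar.

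\begin{defn}\label{def}
For $A,B\in N(C)$ let
$$\Phi(A,B)=\max\Big\{\sup_{b\in B}\inf_{a\in A}\phi(a,b),\ \sup_{a\in A}\inf_{b\in B}\phi(a,b)\Big\}.$$
A mapping $T:C\to N(C)$ with a fixed point is \emph{relatively quasi-nonexpansive} if $\Phi(Tx,Tp)\le\phi(x,p)$ whenever $x\in C$ and $p\in\Fix(T)$.
\end{defn}

When $Tp=\{p\}$, this is the \emph{right} inequality
\begin{equation}\label{right}
\phi(z,p)\le\phi(x,p),\qquad z\in Tx.
\end{equation}
Most authors give the same name to the \emph{left} inequality
\begin{equation}\label{left}
\phi(p,z)\le\phi(p,x),\qquad z\in Tx.
\end{equation}
Single valued mappings with \eqref{right} are the generalized nonexpansive mappings of Ibaraki and Takahashi \cite{it}. The two classes are known to have different theories; see \cite{mrs} and the recent account \cite{kos}.

For $F:C\times C\to\R$, let $EP(F)$ be the set of $x\in C$ with $F(x,y)\ge0$ for all $y\in C$. The shrinking projection method originates in \cite{ttk}. Takahashi and Zembayashi \cite{tz} used it to find points of $EP(F)$ fixed by a mapping with \eqref{left}, and countable families of such mappings were treated in, for instance, \cite{cs}. For the mappings of Definition \ref{def}, Eslamian asserted the following. Conditions (A1)--(A4) are recalled in Section 2.

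\begin{stm}[{\cite[Theorem 3.2]{esl}}]\label{stm}
Let $F$ satisfy {\rm(A1)--(A4)} and let $T_i:C\to N(C)$, $i\ge1$, be closed and relatively quasi-nonexpansive. Suppose that $\cF=EP(F)\cap\bigcap_i\Fix(T_i)$ is nonempty and that $T_ip=\{p\}$ for $p\in\cF$. Let $a_{n,i}\ge0$ and $r_n>0$ satisfy
\begin{equation}\label{adm}
\sum_{i\ge0}a_{n,i}=1,\qquad \liminf_na_{n,0}a_{n,i}>0\ \ (i\ge1),\qquad\liminf_nr_n>0.
\end{equation}
Starting from $x_0\in C_0=C$, choose $z_{n,i}\in T_ix_n$ and put
\begin{equation}\label{alg}
\begin{cases}
Jy_n=a_{n,0}Jx_n+\sum_{i\ge1}a_{n,i}Jz_{n,i},\\
u_n\in C:\ F(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jy_n\rangle\ge0\quad\forall y\in C,\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{cases}
\end{equation}
Then $\{x_n\}$ is well defined and converges in norm to the unique minimizer of $\phi(\cdot,x_0)$ on $\cF$.
\end{stm}

Theorems 3.1 and 3.3 of \cite{esl} are the cases of best approximation operators and of single valued mappings. We call data $(F,(T_i))$ as above a \emph{problem}, and parameters with \eqref{adm} \emph{admissible}. The method \emph{succeeds} from $x_0$ if the conclusion holds for every choice of the $z_{n,i}$.

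The argument in \cite{esl} assumes \eqref{right} but uses \eqref{left} to obtain $\cF\subset C_n$. This is harmless in Hilbert spaces, and the statement is true in every $E$ if \eqref{left} is assumed (Lemma \ref{pos}). In this paper we find how far beyond Hilbert spaces the statement reaches as printed. Theorem \ref{domain} characterizes the domains $C$, not contained in a line, on which it holds. Theorem \ref{point} characterizes the unique solutions which the method always finds when $C=E$. Theorem \ref{sharp} gives the largest contraction factor in \eqref{right} that restores the statement in $L^q[0,1]$. Beyond that factor, for large enough weights and a solution of full support, failure is generic. All our counterexamples are single valued, so they apply to each of Theorems 3.1--3.3 of \cite{esl}.

Several earlier results are close to ours. Only quadratic functions have symmetric Bregman distances \cite{bb}, and Bregman bisectors are flat for one order of the arguments and in general curved for the other \cite{bnn}. Hilbert spaces were characterized through $L^2$-summands in \cite{ch}. The symmetry coefficient, with its value $2-\sqrt3$ for $t^4$, comes from \cite{bbt} and is studied for powers of norms in \cite{ng}. Generic behaviour of relatively nonexpansive mappings was considered in \cite{brz}, where the iterates of a typical mapping converge. We know of no earlier sharp threshold or generic failure theorem of the present kind for \eqref{alg}.

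\section{Preliminaries}

The mappings $J$ and $J^{-1}$ are strictly monotone and uniformly continuous on bounded sets. The functions $\phi(\cdot,p)$ on $E$ and $\phi(p,J^{-1}(\cdot))$ on $E^*$ are strictly convex. Direct expansion gives
\begin{align}
\phi(w,u)-\phi(w,x)&=\phi(x,u)-2\langle w-x,Ju-Jx\rangle,\label{three}\\
\phi(x,y)+\phi(y,x)&=2\langle x-y,Jx-Jy\rangle.\label{two}
\end{align}
So step $n$ of \eqref{alg} intersects $C_n$ with a half-space, called the $n$th \emph{cut}, whose inner normal is $Ju_n-Jx_n$.

\begin{lem}[\cite{kt}]\label{kt}
If $\phi(v_n,w_n)\to0$ and one of the two sequences is bounded, then $v_n-w_n\to0$.
\end{lem}

Consequently, for $p\in E$ and $\delta>0$ there is $\eta>0$ such that
\begin{equation}\label{small}
\phi(p,x)<\eta\ \text{ and }\ \phi(z,p)\le\phi(x,p)\quad\Longrightarrow\quad\|z-p\|<\delta/2 .
\end{equation}

\begin{lem}[\cite{alber}]\label{proj}
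A point $w\in C$ equals $\Pi_Cx$ if and only if $\langle z-w,Jw-Jx\rangle\ge0$ for all $z\in C$. In that case $\phi(z,w)+\phi(w,x)\le\phi(z,x)$ for $z\in C$.
\end{lem}

The conditions on $F$ are, for all $x,y,z\in C$:
\begin{enumerate}
\item[(A1)] $F(x,x)=0$;
\item[(A2)] $F(x,y)+F(y,x)\le0$;
\item[(A3)] $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
\item[(A4)] $F(x,\cdot)$ is convex and lower semicontinuous.
\end{enumerate}

\begin{lem}[see \cite{tz}]\label{res}
Under {\rm(A1)--(A4)}, the point $u_n$ in \eqref{alg} exists and is unique, and $\phi(p,u_n)+\phi(u_n,y_n)\le\phi(p,y_n)$ for $p\in EP(F)$.
\end{lem}

We also use the local form of the fundamental theorem of projective geometry.

\begin{lem}[see \cite{shi}]\label{ftpg}
Let $U\subset\R^2$ be open and convex. A continuous injection $U\to\R^2$ that sends collinear points to collinear points has the form $z\mapsto(Az+c)/\ell(z)$, where $A$ is linear, $c\in\R^2$, and $\ell$ is an affine function without zeros in $U$.
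\end{lem}

The next two lemmas contain the usual convergence argument, as in \cite{tz,esl,bcw}.

\begin{lem}\label{nest}
Let $C_n$ and $x_n$ be given by the last two lines of \eqref{alg}, with arbitrary $u_n\in E$, and suppose no $C_n$ is empty. Then either $\|x_n\|\to\infty$ and $\bigcap_nC_n=\emptyset$, or $x_n$ and $u_n$ converge to a common limit in $\bigcap_nC_n$.
\end{lem}

\begin{proof}
For $m\ge n$, Lemma \ref{proj} gives $\phi(x_m,x_n)\le\phi(x_m,x_0)-\phi(x_n,x_0)$. Thus $\phi(x_n,x_0)$ is nondecreasing. If it is unbounded, the first alternative holds. Otherwise $\{x_n\}$ is Cauchy by Lemma \ref{kt}, and $\phi(x_{n+1},u_n)\le\phi(x_{n+1},x_n)\to0$.
\end{proof}

\begin{lem}\label{pos}
Consider a problem with admissible parameters. Suppose that every $T_i$ satisfies \eqref{left} whenever $p\in\cF$ and $\phi(p,x)\le\phi(p,x_0)$. Then the method succeeds from $x_0$.
\end{lem}

\begin{proof}
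Assume $\cF\subset C_n$ and take $p\in\cF$. Then
\begin{equation}\label{pyth}
\phi(p,x_n)+\phi(x_n,x_0)\le\phi(p,x_0),
\end{equation}
so \eqref{left} is available at $x_n$. With $z_{n,0}=x_n$ we have the identity
$$\sum_{i\ge0}a_{n,i}\phi(p,z_{n,i})=\phi(p,y_n)+\sum_{i\ge0}a_{n,i}\phi(y_n,z_{n,i}).$$
Together with Lemma \ref{res} it yields
\begin{equation}\label{desc}
\phi(u_n,y_n)+\sum_{i\ge0}a_{n,i}\phi(y_n,z_{n,i})\le\phi(p,x_n)-\phi(p,u_n).
\end{equation}
Hence $\cF\subset C_{n+1}$. By induction and Lemma \ref{nest}, $x_n$ and $u_n$ tend to some $z$. Now \eqref{desc} gives $y_n\to z$ and $z_{n,i}\to z$, so $z\in\Fix(T_i)$ for all $i$.

By (A2), $F(y,u_n)\le r_n^{-1}\langle y-u_n,Ju_n-Jy_n\rangle\to0$, whence $F(y,z)\le0$ for all $y\in C$. For $y^t=ty+(1-t)z$ with $0<t<1$, it follows that $0=F(y^t,y^t)\le tF(y^t,y)$. By (A3), $z\in EP(F)$. Passing to the limit in \eqref{pyth} shows that $z$ is the unique minimizer of $\phi(\cdot,x_0)$ on $\cF$.
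\end{proof}

Put $b_n=1-a_{n,0}$, so that $\liminf b_n>0$. By \emph{the method for $T$} we mean \eqref{alg} with $F=0$ and all $T_i$ equal to one single valued mapping $T$. In that case
$$Jy_n=(1-b_n)Jx_n+b_nJTx_n,\qquad u_n=\Pi_Cy_n .$$
The finitely many steps with $b_n=0$ change nothing, so here we may assume that all $b_n>0$.

For $0<k\le1$, call a continuous $T:C\to C$ \emph{$k$-strict at $p$} if $Tp=p$ and $\phi(Tx,p)<k\phi(x,p)$ for $x\ne p$. Such a mapping is closed, has $p$ as its only fixed point, and satisfies Definition \ref{def}. The constant mapping with value $p$ is an example.

\begin{lem}\label{interp}
Let $T$ be $k$-strict at $p$. Let $x_0,\dots,x_m\in C$ be distinct, and let $z_j\in C$ satisfy $\phi(z_j,p)<k\phi(x_j,p)$ and $\|z_j-Tx_j\|<\delta$. Then some $T'$, $k$-strict at $p$, equals $z_j$ near $x_j$ and satisfies $\|T'x-Tx\|<\delta$ on $C$. If $T$ is constant, $T'$ can be taken Lipschitz.
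\end{lem}

\begin{proof}
Choose disjoint balls about the $x_j$ on which both inequalities persist with $x$ in place of $x_j$. Take Lipschitz functions $\beta_j:C\to[0,1]$ supported in these balls and equal to $1$ near $x_j$. Put $T'x=Tx+\sum_j\beta_j(x)(z_j-Tx)$ and use the convexity of $\phi(\cdot,p)$.
\end{proof}

\section{Main Results}

In this section we characterize the domains and the unique solutions for which Statement \ref{stm} is valid. Neither answer depends on the parameters, and the norm need not be twice differentiable.

\begin{thm}\label{domain}
Suppose $C$ is not contained in a line, and fix admissible parameters. The following are equivalent.
\begin{enumerate}
\item[(i)] The method succeeds from every $x_0\in C$ on every problem on $C$.
\item[(ii)] The method for $T$ succeeds from every $x_0\in C$ whenever $T:C\to C$ is Lipschitz and $1$-strict at some point.
\item[(iii)] On every segment in $C$, the function $\|\cdot\|^2$ is a polynomial of degree at most two.
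\end{enumerate}
If $0$ is an interior point of $C$, these conditions hold if and only if $E$ is a Hilbert space.
\end{thm}

\begin{proof}
Let $x,y\in C$ and $f(t)=\|x+t(y-x)\|^2$. Then $\phi(y,x)=f(1)-f(0)-f'(0)$ and $\phi(x,y)=f(0)-f(1)+f'(1)$. Under (iii) these numbers agree, so \eqref{right} implies \eqref{left}, and Lemma \ref{pos} gives (i). If also $0$ is interior to $C$, homogeneity gives $\langle x,Jy\rangle=\langle y,Jx\rangle$ on $E\times E$. This expression is then an inner product inducing the norm. Hilbert spaces satisfy (iii), and (i) implies (ii). It remains to show that (ii) fails when (iii) does.

Choose a nondegenerate triangle in $C$ with a side on which $\|\cdot\|^2$ is not quadratic. Use affine coordinates to identify its relative interior with an open set $U\subset\R^2$. Let $G:U\to\R^2$ be the gradient of $\|\cdot\|^2$ in these coordinates. It is continuous and strictly monotone. We claim that
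\begin{equation}\label{bend}
G(x)\notin[G(p_1),G(p_2)]\quad\text{for some }p_1,p_2\in U\text{ and }x\in[p_1,p_2].
\end{equation}
Otherwise $G(z)=(Az+c)/\ell(z)$ by Lemma \ref{ftpg}. This form is preserved by affine changes of coordinates. If $\ell$ is not constant, we may thus assume $\ell(z)=z_1$. Since $G$ is a smooth gradient, $\partial_2G_1=\partial_1G_2$, that is,
$$A_{12}z_1+A_{22}z_2+c_2=0\qquad(z\in U).$$
Then $A_{22}=0$, so $\partial_2G_2=0$, contrary to strict monotonicity. If $\ell$ is constant, then $\|\cdot\|^2$ is quadratic on $U$, and by continuity on the closed triangle. This is also a contradiction, and \eqref{bend} follows.

Choose $v\in\R^2$ with $(G(x)-G(p_j))\cdot v<0$ for $j=1,2$. The left side is the derivative of $\phi(\cdot,p_j)$ at $x$ in the direction $v$. Hence, for small $t>0$, the point $y=x+tv\in U$ satisfies
$$\phi(y,p_j)<\phi(x,p_j),\qquad j=1,2.$$
Lemma \ref{interp} provides Lipschitz mappings $T^{(j)}$, $1$-strict at $p_j$, both equal to $y$ near $x$. Started at $x_0=x$, the two methods produce the same $y_0$, $u_0$ and $C_1$. Since
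$$\langle y-x,Jx-Jy_0\rangle=-b_0\langle y-x,Jy-Jx\rangle<0,$$
Lemma \ref{proj} shows that $u_0\ne x$. Therefore $x\notin C_1$. As $C_1$ is convex and $x\in[p_1,p_2]$, some $p_j$ lies outside the closed set $C_1$. The method for $T^{(j)}$ cannot converge to $p_j$.
\end{proof}

\noindent{\bf Remark}: The two mappings agree near $x$. So they defeat every rule that uses only the values of the mapping near a nonfixed iterate to exclude that iterate by a convex set, whatever weights or Bregman function it employs.

\begin{thm}\label{point}
Let $C=E$ and $p\in E$, and fix admissible parameters.
\begin{enumerate}
\item[(i)] The method succeeds from every $x_0$ on every problem with $\cF=\{p\}$ if and only if $p=0$ or $p$ spans an $L^2$-summand, that is,
\begin{equation}\label{L2}
\|y+tp\|^2=\|y\|^2+t^2\|p\|^2\qquad(y\in\ker Jp,\ t\in\R).
\end{equation}
\item[(ii)] There is a neighbourhood of $p$ from which the method succeeds on all these problems if and only if $\phi(\cdot,p)=\phi(p,\cdot)$ near $p$.
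\item[(iii)] Suppose the condition in {\rm(i)} fails and $b_n,r_n$ are constant. Then, for some problem with $\cF=\{p\}$, the sequence $\{x_n\}$ stays at a point that is neither in $EP(F)$ nor fixed by any $T_i$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly $\phi(\cdot,0)=\phi(0,\cdot)$. For $p\ne0$ and $x=y+tp$ with $y\in\ker Jp$,
$$\phi(x,p)-\phi(p,x)=2\langle p,Jx\rangle-2\langle x,Jp\rangle=\frac d{dt}\big(\|y+tp\|^2-t^2\|p\|^2\big).$$
So the condition in (i) says that $\phi(\cdot,p)=\phi(p,\cdot)$ on $E$. Sufficiency in (i) follows from Lemma \ref{pos}, and sufficiency in (ii) from that lemma and \eqref{small}.

Suppose now that $c:=\phi(w,p)\ne\phi(p,w)$ for some $w$. Then $p\neq0$ and $c>0$. Put $\Sigma=\{x:\phi(x,p)=c\}$. We claim that
\begin{equation}\label{bad}
\langle x-p,Jy-Jx\rangle>0\quad\text{for some }x\in\Sigma\text{ and some }y\text{ with }\phi(y,p)<c .
\end{equation}
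If not, continuity gives $\langle x-p,Jy-Jx\rangle\le0$ for all $x,y\in\Sigma$. By \eqref{three} and \eqref{two},
$$\phi(p,y)-\phi(p,x)\le\phi(x,y)\le2\|x-y\|\,\|Jx-Jy\|\qquad(x,y\in\Sigma).$$
A two-dimensional subspace containing $p$ and $w$ meets $\Sigma$ in a closed convex curve, which is rectifiable. Sum the last inequality over partitions of an arc of this curve, with mesh tending to zero. Uniform continuity of $J$ shows that $\phi(p,\cdot)$ cannot increase along the arc in either direction. So it is constant on the curve. But the curve contains $w'=(1+\sqrt c/\|p\|)p$, and $\phi(p,w')=c\ne\phi(p,w)$. This proves \eqref{bad}.

By Lemma \ref{interp} there is a Lipschitz $T$, $1$-strict at $p$, with $Tx=y$. Start the method for $T$ at $x$. By \eqref{three},
$$\phi(p,u_0)-\phi(p,x)=\phi(x,u_0)+2b_0\langle x-p,Jy-Jx\rangle>0,$$
so $p\notin C_1$. This gives necessity in (i). If $w$ can be taken arbitrarily close to $p$, then so can $x$, by Lemma \ref{kt}. This gives necessity in (ii).

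For (iii), keep $T_i=T$, put $v=Jy-Jx$, and define
$$F(z,z')=\frac{b_0}{r_0\langle x-p,v\rangle}\,\langle z-p,v\rangle\,\langle z'-z,v\rangle .$$
By \eqref{bad}, $F$ satisfies (A1)--(A4), and $EP(F)=p+\ker v$ does not contain $x$. From $x_0=x$ we get $Jy_0=Jx+b_0v$, and $u_0=x$ satisfies the second line of \eqref{alg} with equality. Hence $C_1=E$ and $x_1=x$, and the step repeats forever.
\end{proof}

\section{Some Applications to Lebesgue Spaces}

In this section $1<q<\infty$, $q\ne2$, and $q'=q/(q-1)$. The first application rests on a local version of the known fact that $\ell^q$ contains no Euclidean plane unless $q$ is an even integer \cite{djp}.

\begin{cor}
If $q$ is not an even integer, Statement \ref{stm} is false on every closed convex subset of $\ell^q$ not contained in a line, for all admissible parameters.
\end{cor}

\begin{proof}
Otherwise Theorem \ref{domain} gives linearly independent $x,h\in\ell^q$ and an open interval $I$ on which $\|x+th\|^2$ equals a polynomial $Q(t)$ of degree at most two. Since $\sqrt Q$ is strictly convex on $I$, $Q$ has two nonreal zeros. On $I$ we have
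$$G(t):=Q(t)^{q/2}=\mathrm{const}+\sum_{h_j\ne0}|h_j|^q\,|t-t_j|^q,\qquad t_j=-x_j/h_j .$$
Fix an integer $m>q$, and let $\psi$ be the $m$th forward difference of $|t|^q$ with step $1$. It is bounded and vanishes at infinity. It is not smooth at $0$, so $\psi(\omega)\ne0$ for some $\omega$. For $t\in I$, the $m$th difference of $G$ at $t+\tau\omega$ with step $\tau>0$ equals
$$\tau^q\sum_{h_j\ne0}|h_j|^q\,\psi\big(\omega+(t-t_j)/\tau\big).$$
It is also $O(\tau^m)$, since $G$ is smooth. Dividing by $\tau^q$ and using dominated convergence, we find that no $t_j$ lies in $I$. The series therefore extends $G$ holomorphically to $\mathbb C\setminus(\R\setminus I)$, where $2QG'=qQ'G$. At a zero of $Q$, the residue of $G'/G$ is $q/2$. This must be an integer, a contradiction.
\end{proof}

We now ask how much \eqref{right} must be strengthened in $L^q[0,1]$. For real $s,t$ put $\sigma(t)=|t|^{q-1}\operatorname{sgn}t$ and
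$$D(s,t)=\frac{|s|^q}q-s\,\sigma(t)+\frac{|t|^q}{q'},\qquad
\alpha_q=\inf_{s\ne t}\frac{D(t,s)}{D(s,t)}=\inf_{s\ne0,1}\frac{D(1,s)}{D(s,1)} .$$
The last quotient is positive and continuous, with limits $1$, $1/(q-1)$ and $q-1$ at $1$, $0$ and $\pm\infty$. Thus $0<\alpha_q<1$. For $q=4$ it equals $(3s^2+2s+1)/(s^2+2s+3)$, so $\alpha_4=2-\sqrt3$ and $\alpha_4^2=7-4\sqrt3$.

Let $\mathcal M_k(p)$ be the set of continuous $T:E\to E$ with $\Fix(T)=\{p\}$ and $\phi(Tx,p)\le k\phi(x,p)$ for all $x$. We give it the topology of uniform convergence on $E$.

\begin{thm}\label{sharp}
Let $E=L^q[0,1]$ and $0<k\le1$.
\begin{enumerate}
\item[(i)] If $k\le\alpha_q^2$, then Statement \ref{stm} is true for every problem such that $\Phi(T_ix,T_ip)\le k\phi(x,p)$ for all $i$, $x\in C$ and $p\in\cF$.
\item[(ii)] If $k>\alpha_q^2$, there is $b_*=b_*(q,k)\in[0,1)$ with the following property. Let $C=E$, let the parameters be admissible with $\liminf b_n>b_*$, and let $p\ne0$ almost everywhere. Then, for an open dense set of pairs $(T,x_0)\in\mathcal M_k(p)\times E$, the method for $T$ either produces an empty $C_n$ or has $\|x_n\|\to\infty$.
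\item[(iii)] There is $k_q\in[\alpha_q^2,1)$ such that {\rm(ii)} holds with $b_*=0$ whenever $k>k_q$, and in particular for $k=1$.
\end{enumerate}
\end{thm}

To prove (ii) we will steer an arbitrary orbit to a function that is close to $p$ except on two small sets. The next lemma supplies the values on those sets.

\begin{lem}\label{scalar}
If $k>\alpha_q^2$, there are $b_*\in[0,1)$, $m_1,m_2>0$ and $s_j,t_j\in\R$ $(j=1,2)$ such that
\begin{equation}\label{viol}
\sum_jm_jD(t_j,1)<k\sum_jm_jD(s_j,1),\qquad\Lambda(b)>\Lambda(0)\quad(b_*<b\le1),
\end{equation}
where $\Lambda(b)=\sum_jm_jD\big(1,\sigma^{-1}((1-b)\sigma(s_j)+b\sigma(t_j))\big)$. For $k$ close enough to $1$ one can take $b_*=0$.
\end{lem}

\begin{proof}
Choose $s\ne0,1$ such that $\rho=D(1,s)/D(s,1)$ satisfies $\rho^2<k$. For $t=1/s$, homogeneity gives $D(t,1)=\rho D(1,t)$. Take $(s_1,t_1)=(s,1)$ and $(s_2,t_2)=(1,t)$, with
$$m_1D(s,1)=1,\qquad\rho<m_2D(1,t)<k/\rho.$$
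The first inequality in \eqref{viol} holds, and $\Lambda(1)=m_2D(1,t)>\rho=\Lambda(0)$. Continuity gives $b_*$.

For the last assertion, note that $(s-1)\sigma'(s)/(\sigma(s)-1)$ tends to $1$ as $s\downarrow1$ and to $q-1$ as $s\to\infty$. Choose $s_1,s_2>1$ where it takes different values, and let $m_1=m_2=1$. As functions of $(t_1,t_2)$, the quantities $\sum_jD(t_j,1)$ and
$$\Lambda'(0)=\sum_j(s_j-1)(\sigma(t_j)-\sigma(s_j))$$
have linearly independent gradients at $(s_1,s_2)$. So some nearby $(t_1,t_2)$ satisfies $\sum_jD(t_j,1)<\sum_jD(s_j,1)$ and $\Lambda'(0)>0$. The function $\Lambda$ is convex, because $D(1,\sigma^{-1}(\xi))=|\xi|^{q'}/q'-\xi+1/q$. Hence $\Lambda(b)>\Lambda(0)$ for all $b>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We have $Jx=\|x\|^{2-q}\sigma(x)$. For nonzero $x,y$ this gives
$$\phi(x,y)=(\|x\|-\|y\|)^2+2\|x\|\|y\|\int D\Big(\frac x{\|x\|},\frac y{\|y\|}\Big).$$
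Hence $\alpha_q\phi(y,x)\le\phi(x,y)$ for all $x,y$. Under the hypothesis of (i), each $z\in T_ix$ satisfies
$$\phi(p,z)\le\alpha_q^{-1}\phi(z,p)\le k\alpha_q^{-1}\phi(x,p)\le k\alpha_q^{-2}\phi(p,x)\le\phi(p,x),$$
and Lemma \ref{pos} applies.

For (ii) and (iii), take the data of Lemma \ref{scalar} and fix $b$ with $b_*<b<\liminf b_n$. By scaling, assume $\|p\|=1$. Division by $p$ is a linear isometry onto $L^q(\mu)$, where $d\mu=|p|^q\,dt$ is a nonatomic probability measure. We work in this space, so that $p=Jp=1$.

Here $u_n=y_n$, and $C_n$ is a finite intersection of half-spaces. By Lemma \ref{proj} and Farkas' lemma,
\begin{equation}\label{kkt}
Jx_n-Jx_0\in\operatorname{cone}\{Ju_j-Jx_j:\ j<n,\ \text{the $j$th cut is active at }x_n\}.
\end{equation}
Let $\mathcal G$ be the set of pairs $(T,x_0)$ such that, for some $n$,
\begin{equation}\label{fail}
\phi(p,u_j)<\phi(p,x_j)\quad(j<n),\qquad\phi(p,u_n)>\phi(p,x_n).
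\end{equation}
For such a pair, $p\notin C_{n+1}$. Since $\liminf b_m>0$, a common limit of $x_m$ and $u_m$ would be a fixed point of $T$ in $C_{n+1}$, which is impossible. By Lemma \ref{nest}, pairs in $\mathcal G$ behave as stated in (ii). We show that $\mathcal G$ is open and dense.

\smallskip
\emph{Step 1. Openness.} Assume \eqref{fail} and let $(T^\nu,x_0^\nu)\to(T,x_0)$. We prove by induction that $x_j^\nu\to x_j$, and hence $u_j^\nu\to u_j$, for $j\le n$. By the induction hypothesis, the coefficients of the cuts defining $C_j^\nu$ converge in norm. For $0<\tau\le1$, the point $(1-\tau)x_j+\tau p$ satisfies the limiting inequalities strictly, so it lies in $C_j^\nu$ for large $\nu$. Thus
$$\limsup_\nu\phi(x_j^\nu,x_0^\nu)\le\phi(x_j,x_0).$$
Every weak cluster point of the bounded sequence $x_j^\nu$ lies in $C_j$, and so equals $x_j$ by weak lower semicontinuity. The same inequality then gives $\|x_j^\nu\|\to\|x_j\|$, whence $x_j^\nu\to x_j$. Therefore \eqref{fail} holds for large $\nu$.

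\smallskip
\emph{Step 2. Reduction of density to finite runs.} The $k$-strict mappings are dense in $\mathcal M_k(p)$: replace $Tx$ by $Tx+\tau(p-Tx)/(1+\|p-Tx\|)$ with small $\tau>0$. Fix a $k$-strict $T$, a simple function $x_0\ne p$, and $\delta>0$.

By a \emph{run} we mean an execution of the method from $x_0$ in which each $Tx_n$ is replaced by a point $z_n$ with
\begin{equation}\label{run}
\phi(z_n,p)<k\phi(x_n,p),\qquad\|z_n-Tx_n\|<\delta .
\end{equation}
Since $z_n\ne x_n$, we have $x_n\notin C_{n+1}$, so the iterates are distinct. By Lemma \ref{interp}, each finite run is produced by a member of $\mathcal M_k(p)$ within $\delta$ of $T$. It therefore suffices to find a run with \eqref{fail}. Suppose there is none.

Then $\phi(p,u_n)<\phi(p,x_n)$ at every step of every run. Indeed, at a first exception there would be equality. Replacing $Jz_n$ by $Jz_n+\tau(Jz_n-Jx_n)$, with small $\tau>0$, would preserve \eqref{run} and give \eqref{fail}, by strict convexity of $\phi(p,J^{-1}(\cdot))$. So $p$ is interior to every $C_n$. As $x_0\ne p$, this implies $x_n\ne p$, and every run can be continued. By Lemma \ref{nest} and $\liminf b_n>0$, in an infinite run $x_n$ and $z_n$ have a common limit.

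First choose simple functions $z_n$ with \eqref{run} and $\|z_n-Tx_n\|\to0$. The limit is fixed by $T$, so $x_n\to p$. Take $\eta$ from \eqref{small}, and stop this run at an index $N$ with $\phi(p,x_0)-\phi(x_N,x_0)<\eta$. In any continuation, Lemma \ref{proj} gives $\phi(p,x_n)<\eta$ for $n\ge N$. By \eqref{small}, from now on the first condition in \eqref{run} implies the second.

Choose a finite partition into $m\ge2$ cells of positive measure on which $x_0,z_0,\dots,z_{N-1}$ are constant. Let $V$ be the $m$-dimensional space of functions constant on the cells. Then $JV=V$. By \eqref{kkt}, the iterates and the normals of the cuts remain in $V$ as long as we choose $z_n\in V$.

\smallskip
\emph{Step 3. A continuation with a fixed open set of inner normals.} There is $K\ge1$ such that, for measurable $\xi,\zeta$ with values in $[1/2,2]$,
\begin{equation}\label{quad}
K^{-1}\|\xi-\zeta\|_2^2\le\phi(J^{-1}\xi,J^{-1}\zeta)\le K\|\xi-\zeta\|_2^2 .
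\end{equation}
Indeed, the middle term is the first order Taylor remainder of $\|\cdot\|_{q'}^2$ at $\xi$. Half the second derivative in a bounded direction $h$ is
$$(q'-1)\|\xi\|_{q'}^{2-q'}\int\xi^{q'-2}h^2+(2-q')\|\xi\|_{q'}^{2-2q'}\Big(\int\xi^{q'-1}h\Big)^2 .$$
By the Cauchy--Schwarz inequality, this lies between $\min\{1,q'-1\}$ and $\max\{1,q'-1\}$ times $\|\xi\|_{q'}^{2-q'}\int\xi^{q'-2}h^2$.

Put $g=1-Jx_0\in V\setminus\{0\}$ and $\gamma=\sqrt{k/2}/K$. Choose a finite $\gamma$-net $W$ of the unit sphere of $(V,\|\cdot\|_2)$ such that $g$ is not in the span of fewer than $m$ members of $W$. To obtain it, perturb the points of a finer net one at a time, avoiding all subspaces spanned by $g$ and at most $m-2$ earlier points.

For $n\ge N$ let $d_n=\|1-Jx_n\|_2>0$, and pick $e_n\in W$ within $\gamma$ of $(1-Jx_n)/d_n$. If $Jx_n$ and $Jx_n+d_ne_n$ both take values in $[1/2,2]$, put $Jz_n=Jx_n+d_ne_n$. Otherwise put $z_n=p$. By \eqref{quad}, in both cases $\phi(z_n,p)\le\frac k2\phi(x_n,p)$. So this is a run, its limit is $p$, and $d_n\to0$.

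All but finitely many cuts of this run have a normal that is a positive multiple of a member of $W$. The others contain $p$ in their interiors, so they are inactive at $x_n$ for large $n$. Pass to a subsequence of indices $n$ for which the set $W'\subset W$ of directions of the active cuts is constant. Taking limits in \eqref{kkt} gives $g\in\operatorname{cone}W'$.

In fact $g$ is interior to this cone in $V$. Otherwise it would be a combination of members of $W'$ lying in a supporting hyperplane, and hence of fewer than $m$ members. Thus there is a neighbourhood $\mathcal O$ of $g$ in $V$ such that, along the subsequence,
\begin{equation}\label{normals}
\langle z-x_n,v\rangle\ge0\qquad(z\in C_n,\ v\in\mathcal O).
\end{equation}

\smallskip
\emph{Step 4. Prescribing the next iterate.} Take a large $n$ in the subsequence, and write $x=x_n$, $d=d_n$ and $\eps=d^{3/2}$. We will change the choice of $z_n$. Asymptotic notation refers to $d\to0$, and pointwise estimates are uniform. As $V$ is fixed and finite dimensional, $Jx=1+O(d)$ and $x=1+O(d)$.

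In one cell $A$ choose disjoint sets $S_1,S_2$ with $\mu(S_j)=m_j\eps$, and let $S=S_1\cup S_2$. Define
$$w=s_j\ \text{on }S_j,\qquad w=x+c\ \text{on }A\setminus S,\qquad w=x\ \text{off }A,$$
where the constant $c=O(\eps)$ makes $\int_A(w-x)=0$. Then $w-x$ annihilates $V$. Hence $w\in C_n$, and \eqref{normals} holds with $w$ in place of $x_n$.

Put $h=Jw-Jx$. Since $\|w\|=\|x\|+O(\eps)$, we have $h=O(\eps)$ off $S$ and $h=\sigma(s_j)-1+o(1)$ on $S_j$. Consequently
$$\|h\|_\infty=O(1),\qquad\|h\|_2=O(d^{3/4}),\qquad\langle w-x,h\rangle=(M+o(1))\,d^{3/2},$$
where $M=\sum_jm_j(s_j-1)(\sigma(s_j)-1)$. By \eqref{viol}, some $s_j\ne1$, so $M>0$.

For $\theta\in[d^{2/3},d^{1/3}]$ consider the choice $Jz_n=1+\theta h$. Uniformly in $\theta$, we have $\|\theta h\|_\infty=o(1)$ and $\|\theta h\|_2=O(d^{13/12})=o(d)$. By \eqref{quad}, $\phi(z_n,p)=o(d^2)$, whereas $\phi(x,p)\ge d^2/K$. So this choice satisfies \eqref{run}. It gives
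$$Ju_n-Jx=b_nv_\theta,\qquad v_\theta=(1-Jx)+\theta h .$$
By \eqref{quad} again, $\phi(x,u_n)$ lies between two positive constant multiples of $d^2$. Since $1-Jx\in V$, identity \eqref{three} becomes
$$\phi(w,u_n)-\phi(w,x)=\phi(x,u_n)-2b_n\theta\langle w-x,h\rangle .$$
The subtracted term has order $d^{13/6}$ at $\theta=d^{2/3}$ and order $d^{11/6}$ at $\theta=d^{1/3}$. The expression therefore changes sign, and we fix $\theta$ at which it vanishes. The new cut is then $\{z:\langle z-w,v_\theta\rangle\ge0\}$, and $w\in C_{n+1}$. Moreover,
$$Jw-Jx_0=\Big[Jx-Jx_0-\frac{1-Jx}\theta\Big]+\frac{v_\theta}\theta .$$
The bracket lies in $V$ and tends to $g$, because $d/\theta\le d^{1/3}$. So it lies in $\mathcal O$ for large $n$. It follows that $\langle z-w,Jw-Jx_0\rangle\ge0$ for all $z\in C_{n+1}$. By Lemma \ref{proj}, $x_{n+1}=w$.

\smallskip
\emph{Step 5. Cutting off $p$.} Say that a function $f$ has \emph{profile} $(c_1,c_2)$ if $f=c_j+o(1)$ on $S_j$ and $f=1+O(d)$ off $S$. Then $\|f\|_q^q=1+O(d)$, so $\|f\|_q^2=1+\frac2q(\|f\|_q^q-1)+O(d^2)$. As $d^2=o(\eps)$,
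$$\phi(f,p)=2\int D(f,1)\,d\mu+O(d^2)=2\eps\sum_jm_jD(c_j,1)+o(\eps).$$
The same computation in $L^{q'}$ gives
$$\phi(p,J^{-1}f)=2\eps\sum_jm_jD(1,\sigma^{-1}(c_j))+o(\eps).$$

Let $z_{n+1}$ equal $t_j$ on $S_j$ and $1$ elsewhere. The functions $w$, $z_{n+1}$, $Jw$ and $Jz_{n+1}$ have profiles $(s_j)$, $(t_j)$, $(\sigma(s_j))$ and $(\sigma(t_j))$. By \eqref{viol}, $\phi(z_{n+1},p)<k\phi(w,p)$ for large $n$, so $z_{n+1}$ continues the run. The convex function
$$L(\tau)=\phi\big(p,J^{-1}((1-\tau)Jw+\tau Jz_{n+1})\big)$$
satisfies $L(b)-L(0)=2\eps(\Lambda(b)-\Lambda(0))+o(\eps)>0$. Since $b_{n+1}>b$ for large $n$,
$$\phi(p,u_{n+1})=L(b_{n+1})>L(0)=\phi(p,x_{n+1}).$$
This contradicts Step 2. Hence $\mathcal G$ is dense, which proves (ii) and (iii).
\end{proof}

\noindent{\bf Remark}: For $k<1$, the iterates $T^nx$ converge to $p$ for every $T\in\mathcal M_k(p)$, so the divergence in Theorem \ref{sharp} is caused by the method alone. The constant $\alpha_q^2$ is exact for Statement \ref{stm}, which allows all admissible weights. For one prescribed sequence of weights, Theorem \ref{sharp} places the threshold in $[\alpha_q^2,k_q]$ without determining it.

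\end{document}
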